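# Sharp bounds for time-optimal decompositions in $SU(2)$ with finitely many controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billig showed that time-optimal decompositions in $SU_2$ with two controls require at most one additional control, and may be chosen either periodic or of length at most three. We determine how much of this survives for an arbitrary generating set of $m$ controls with positive costs. For $m\ge3$ at most $3m-6$ additional controls are needed, and this bound is attained. Every element has an optimal word that is periodic apart from one inserted factor. The possible periods are exactly the non-crossing cycles, the longest of which has $2m-2$ factors. We bound the length of this word linearly in its time, with the best possible leading constant. We also show that Billig's alternative fails already for three controls.

## 0. Introduction.

A gate on a single qubit is an element of $SU_2$. A device performs it by switching between the Hamiltonians at its disposal, and should finish before the qubit decoheres. Given a finite generating set $S\subset su_2$ of controls, we therefore look for decompositions
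$$g=\exp(t_1C_1)\cdots\exp(t_nC_n),\qquad C_r\in S,\quad t_r>0, \tag{0.1}$$
with the least total time $t_1+\dots+t_n$. We denote the infimum of this time by $T(g)$. Positive costs attached to the controls are absorbed in their norms. Controls of zero cost are not considered here.

Billig [5] solved this problem for $S=\{X,Y\}$. The infimum need not be attained, but it is attained after adding at most one control, the foot $W$ of the perpendicular from the origin to the segment $[X,Y]$. An optimal word may then be chosen in one of two forms. Either it alternates between $X$ and $Y$ with periodic middle times, or it has at most three factors, one of them $\exp(tW)$.

The earlier work known to us concerns special sets of controls. The number of switchings for two controls was studied by Agrachev and Gamkrelidze [1], Boscain and Chitour [7], and Aiello et al. [3]. The set $\{\pm X,\pm Y\}$ is treated in [3] and [6], and transfer of a state with two bounded inputs in [8]. Formulas for the extremals of a planar convex control set surrounding the origin are given in [4].

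In this paper $S$ is an arbitrary generating set of $m$ controls. We prove a normal form for optimal words (Theorem 1.8), and then show that it cannot be improved in any of the following four respects.

1. The controls that must be present are exactly the *saddle points* of the convex hull of $S$, defined below. For $m\ge3$ their maximal number is $3m-6$ (Theorem 2.2).

2. Apart from one inserted factor, an optimal word may be chosen periodic, with no two controls occurring within a period in the order $A,B,A,B$. Every such period is forced for suitable $S$ and $g$ (Theorem 2.4). The longest has $2m-2$ factors.

3. This word has at most $(2m-2)(MT(g)/\pi+4)$ factors, where $M=\max_{C\in S}|C|$ in the quaternion norm. The coefficient $(2m-2)/\pi$ is best possible for every $m$ (Corollary 2.5). We make no such claim for the additive term.

4. With three controls, a saddle point and arbitrarily many other factors may be needed in the same word (Example 2.6).

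As in [5], the normal form has three continuous parameters. For a given $g$ the resulting candidates still have to be compared.

We begin with the standard reduction of the maximum principle to a motion on a sphere. This motion takes place on a graph and may branch. We select a periodic motion by smoothing the set of controls, and bound the number of periods by a second variation in the spirit of [1]. The way we move the inserted factor comes from the dynamical phase of a rigid body [10]. Saddle points are familiar from the theory of equilibria of polyhedra [9]. Non-crossing cycles are the Davenport–Schinzel cycles of order two, for which the combinatorial bound $2m-2$ is classical [11].

## 1. Optimal words for a finite set of controls.

We identify $SU_2$ with the unit quaternions, and $su_2$ with $\mathbb R^3$ with orthonormal basis $i,j,k$. Then $[A,B]=2A\times B$. Throughout, $S$ consists of $m\ge2$ non-zero vectors, not all proportional. Let $\overline S$ be its convex hull, let $K$ be the convex hull of $S\cup\{0\}$, and set
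$$H(q)=\max_{u\in K}\,(q,u).$$

A *trajectory* is a solution $U:[0,T]\to SU_2$ of $U'=Uu$, $U(0)=1$, with a measurable control $u(t)\in K$. It is *optimal* if no trajectory reaches $U(T)$ sooner. Every part of an optimal trajectory is optimal. A *word* is a trajectory with piecewise constant control. We always write words with positive times and distinct neighbouring letters.

We shall use two known results.

**Theorem 1.1.** (Filippov, Pontryagin; see [2]) *Let the controls range over a compact convex set that generates $su_2$, with support function $H$. Every $g$ is reached by an optimal trajectory, and the minimal time is lower semicontinuous in $g$. For each optimal trajectory with $T>0$ there are a unit vector $P$ and a number $h\ge0$ such that $p=U^{-1}PU$ satisfies*
$$H(p(t))=h\ \text{ for all }t,\qquad (p(t),u(t))=h\ \text{ for almost all }t. \tag{1.1}$$

Note that
$$p'=2\,p\times u. \tag{1.2}$$

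**Theorem 1.2.** ([5], Theorem 1.4) *Let $X,Y$ be non-proportional, let $W\in[X,Y]$ and $t,\epsilon>0$. Then $\exp(tW)$ equals a word in $X,Y$ of time at most $t+\epsilon$.*

Suppose that $W\in K$ is non-zero and $H(W)=|W|^2$. Then
$$F_W=\{u\in K\mid (u,W)=|W|^2\}$$
is a face of both $K$ and $\overline S$. We call $W$ a *saddle point* if $F_W$ is a segment and $W$ is not one of its ends. Let $\Sigma$ be the set of saddle points. Since $W$ is orthogonal to the segment $F_W$, each edge of $\overline S$ contains at most one of them.

**Lemma 1.3.** *If $F_W$ is two-dimensional and $W$ is not one of its vertices, then $\exp(tW)$ is not optimal for any $t>0$.*

**Proof.** After a rotation and a rescaling, $W=k$, and $K$ contains $X=k-\beta j$ and $Y=k+\beta j$ for some $\beta>0$, as well as $k+\lambda i$ for all small $\lambda\ge0$. It suffices to take $t<\pi$. For small $s>0$ consider
$$q=\exp(-sX)\exp(tk)\exp(-sY).$$
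The anti-automorphism of the quaternions that fixes $i,k$ and negates $j$ fixes $q$. Hence $q=\exp(ak+bi)$ with $(a,b)$ close to $(t,0)$. Splitting the outer exponentials symmetrically, we get
$$q=e^{-sk/2}\exp(a_0k+b_0i)\,e^{-sk/2}+O(s^3),$$
where $a_0=(t-s)\cos2\beta s$ and $b_0=(t-s)\sin2\beta s$.

Write the product on the right as $\exp(a_1k+b_1i)$, and regard $a_1,b_1$ as smooth functions of independent variables $a_0,b_0,s$. They equal $a_0-s$ and $b_0$ when $s=0$ or $b_0=0$. Conjugation by $k$ shows that $a_1$ is even in $b_0$. Thus $a_1=a_0-s+O(sb_0^2)$ and $b_1=b_0+O(sb_0)$, which gives
$$a=t-2s-2t\beta^2s^2+O(s^3),\qquad b=2t\beta s+O(s^2).$$
The word $\exp(sX)\exp\big(a(k+\tfrac ba i)\big)\exp(sY)$ has letters in $K$, equals $\exp(tk)$, and takes time $a+2s<t$. ∎

For $h>0$ let $\Gamma_h=\{q\mid |q|=1,\ H(q)=h\}$. A point $q\in\Gamma_h$ is *ordinary*, with *label* $C$, if $C$ is the only element of $S$ with $(q,C)=h$, and $q\times C\ne0$. The other points are *nodes*. There are finitely many nodes, since distinct controls define distinct planes $(q,C)=h$. The ordinary points form finitely many open circular *arcs*, some of which may be whole circles.

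**Proposition 1.4.** *Let $U$ be an optimal trajectory with $T>0$, and let $P,h$ satisfy (1.1). Then $U$ is a word in $S\cup\Sigma$. More precisely:*

*(a) If $h>0$, then $p$ makes finitely many passages along arcs of $\Gamma_h$, during which $u$ is the label of the arc. It may also pause at nodes, with $u=hp\in S\cup\Sigma$.*

*(b) If $h=0$, then either the word has one factor, or $p$ runs periodically, without pauses, around a convex spherical polygon whose sides carry distinct controls from $S$.*

**Proof.** (a) At an ordinary point with label $C$, condition (1.1) forces $u=C$. By (1.2), $p$ then moves in a fixed direction with speed $2\sqrt{|C|^2-h^2}>0$. Every passage other than the first and the last covers a whole arc, so there are finitely many passages.

On the remaining intervals $p$ is constant. There $p\times u=0$, so $u$ equals $W=hp$, and $H(W)=|W|^2$. If $W$ is a vertex of $F_W$, it belongs to $S$. Otherwise $W\in\Sigma$ by Lemma 1.3.

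(b) For each $0<\lambda<1$ we have $u\notin\lambda K$ almost everywhere, since otherwise a part of the trajectory could be traversed faster. In particular $u\ne0$ almost everywhere. Let $F$ be the smallest face of $K$ containing $0$. Then $p(t)$ is orthogonal to $F$ for all $t$.

Suppose $C\in F$ is non-zero. From $(p,C)=0$, $(p\times u,C)=0$ and $(p,u)=0$ we get $u\in\mathbb RC$. This holds for every such $C$, so $F$ is an edge and $u\in F$. Now $U(T)=\exp\int u\,dt$, and optimality forces $u$ to stay at one end of $F$.

Suppose $F=\{0\}$. The unit vectors with $H(q)=0$ form a convex spherical polygon with non-empty interior, possibly with two sides. In its interior (1.1) forces $u=0$, so $p$ stays on the boundary. At an inner point of a side, the elements of $S$ orthogonal to $p$ are positive multiples of one another, and $u$ is the longest of them. By (1.2) all sides are traversed in the same sense. A pause would give $u=hp=0$, and so cannot occur. ∎

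**Corollary 1.5.** *The infimum $T(g)$ equals the time of an optimal trajectory leading to $g$.*

**Proof.** For $W\in\Sigma$ the ends of $F_W$ are non-proportional elements of $S$. Apply Theorem 1.2 to each factor $\exp(tW)$. ∎

A *cycle* is a cyclic sequence of letters, of length at least two, in which neighbours are distinct. It is *non-crossing* if it has no subsequence $A,B,A,B$ with $A\ne B$.

**Lemma 1.6.** *In a non-crossing cycle some letter occurs exactly once. A non-crossing cycle on $m$ letters has length at most $2m-2$.*

**Proof.** If some letter repeats, take two equal letters at the least distance. A letter between them cannot recur between them by minimality, and cannot recur outside by the non-crossing property. This proves the first claim.

For $m\ge3$, delete a letter that occurs once, and merge its neighbours if they are equal. We get a non-crossing cycle on $m-1$ letters, shorter by at most two. For $m=2$ the only non-crossing cycle is $A,B$. ∎

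A word is *periodic with cycle* $\omega$ if its control is the restriction of a periodic step function whose values over one period form $\omega$. Words with at most one factor are also counted as periodic and non-crossing.

Several arcs may leave the same node, so Proposition 1.4 does not yet give periodicity. We shall obtain it from smooth control sets.

**Proposition 1.7.** *Replace $K$ by a compact convex set lying in the ball of radius $\widetilde M$. Assume that its support function $\widetilde H$ is positive and smooth away from $0$, with Hessian at $q$ positive definite on $q^\perp$. Then for an optimal trajectory $p$ solves $p'=2p\times\nabla\widetilde H(p)$. If $p$ is not constant, its total curvature as a curve in $\mathbb R^3$ is at most $2\pi+2\widetilde MT$.*

**Proof.** Condition (1.1) gives $u=\nabla\widetilde H(p)$ and $h>0$. Assume $p$ is not constant, so that $p'$ never vanishes. Write
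$$V=UuU^{-1}=hP+v,\qquad v\perp P .$$
For $x,y\perp P$ set $x\wedge y=(P,x\times y)$. Since $V'=Uu'U^{-1}$,
$$v\wedge v'=(p\times u,u')=\tfrac12\big(p',\operatorname{Hess}\widetilde H\;p'\big)>0 .$$
Thus the polar angle $\alpha$ of $v$ strictly increases. We claim that its total increase is at most $2\pi$.

Consider an interval $I=[a,b]$ on which the increase lies strictly between $\pi$ and $2\pi$. The vectors $v(t)$, $t\in I$, do not lie in a half-plane. Hence there is a positive continuous function $\phi$ on $I$ with $\int\phi=1$ and $\int\phi v=0$. Put
$$x(t)=\int_a^t\phi v=-\int_t^b\phi v .$$
Then $x(t)\wedge v(t)>0$ for $a<t<b$. This follows from the first expression when $\alpha(t)-\alpha(a)\le\pi$, and from the second otherwise. Therefore
$$Q=\int_I\phi\;x\wedge v\,dt>0 .$$

Replace $u$ by $(1+\psi)u$, where $\psi$ is small and vanishes outside $I$. After a change of time this is a trajectory of duration $T+\int\psi$. Its endpoint is $y(T)U(T)$, where $y'=y\psi V$ and $y(0)=1$. We have
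$$\ln y(T)=\int\psi V+\iint_{t_1<t_2}\psi(t_1)\psi(t_2)\,V(t_1)\times V(t_2)+O(\|\psi\|_\infty^3).$$

Choose $\phi_1,\phi_2$ on $I$ so that the vectors $\int\phi_1v$ and $\int\phi_2v$ span $P^\perp$. Subtracting multiples of $\phi$, we may assume $\int\phi_1=\int\phi_2=0$. Take $\psi=s\phi+s_1\phi_1+s_2\phi_2$. By the implicit function theorem there are $s_1,s_2=O(s^2)$ for which $\ln y(T)$ is proportional to $P$. The time then changes by $s$, and the endpoint is multiplied on the left by
$$\exp\big((hs+Qs^2+O(s^3))P\big).$$

If the claim fails, there are two disjoint intervals of this kind, with constants $Q$ and $Q^*$. Vary the control on both, with parameters $s$ and $s^*$. The two left factors cancel for some
$$s^*=-s-(Q+Q^*)s^2/h+O(s^3).$$
Then the endpoint is unchanged and $s+s^*<0$, contrary to optimality. This proves the claim.

The unit tangent $e=p'/|p'|$ satisfies $UeU^{-1}=P\times v/|v|$. Hence $|e'|\le\alpha'+2|u|$, and it remains to integrate. ∎

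**Theorem 1.8.** *Every $g\in SU_2$ has an optimal word of the following form. It is obtained from a periodic word in $S$ with a non-crossing cycle by inserting, possibly inside a factor, at most one factor $\exp(tW)$ with $W\in S\cup\Sigma$. Its length is at most*
$$(2m-2)\Big(\frac{M\,T(g)}{\pi}+4\Big). \tag{1.3}$$

**Proof.** Let $g\ne1$ and $T=T(g)$. Set
$$H_\nu(q)=\int_{SO_3}H(Rq)\rho_\nu(R)\,dR+\epsilon_\nu|q| .$$
Here $\rho_\nu$ are smooth probability densities whose supports shrink to the identity, and $\epsilon_\nu>0$ tends to zero slowly enough that $H_\nu\ge H$. These are the support functions of sets $K_\nu\supset K$ that converge to $K$ and satisfy the assumptions of Proposition 1.7. On an open cone where $H$ is linear, $H_\nu\to H$ locally in $C^1$.

Take optimal trajectories $U_\nu$ for $K_\nu$ leading to $g$. Their times $T_\nu$ are at most $T$, and we continue them to $[0,T]$ by the differential equation. Along a subsequence, $T_\nu$, $P_\nu$ and $h_\nu$ converge, $U_\nu$ converges uniformly, and $u_\nu$ converges weakly. The limit $U$ is a trajectory for $K$ that reaches $g$ at time $\lim T_\nu\le T$. Hence $T_\nu\to T$ and $U$ is optimal. Condition (1.1) passes to the limit, so Proposition 1.4 applies.

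We may assume that $U$ has more than one factor, so that $p$ is not constant. If $h=0$, the word already has the required form, and we let $\tau$ be the period of $p$.

Suppose $h>0$. For large $\nu$ the solution $p_\nu$ either has a least period $\tau_\nu$, or is injective, in which case we put $\tau_\nu=\infty$. We may assume $\tau_\nu\to\tau\in[0,\infty]$. The speeds are bounded and $p$ is not constant, so $\tau>0$. The curve $p$ is $\tau$-periodic on $[0,T]$, and so is $u$, which is determined by $p$.

Let us show that there are no times $t_1<t_2<t_3<t_4<t_1+\tau$ at which $p$ is ordinary with labels $A,B,A,B$, where $A\ne B$. Otherwise, moving these times slightly, we may assume that they lie in $(0,T)$ and that the points $q_r=p(t_r)$ are distinct. The points $q_1,q_3$ lie in the open convex cone where $A$ is the only maximizer of $(q,\cdot)$ on $K$. Join them by the short arc of a great circle, and prolong it slightly at both ends to an arc $\sigma_A$ in this cone. Construct $\sigma_B$ from $q_2,q_4$ in the same way. The two cones are disjoint, and so are the two arcs.

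On $\sigma_A$ the function $H=(\cdot,A)$ crosses the value $h$ transversally at $q_1$ and $q_3$, and exceeds $h$ between them. Thus, for large $\nu$, we have $H_\nu=h_\nu$ at exactly two points of $\sigma_A$, and $H_\nu>h_\nu$ between these points. Since $p$ crosses $\sigma_A$ transversally, $p_\nu$ passes through these two points at times close to $t_1$ and $t_3$. The same holds for $\sigma_B$.

The curve $p_\nu$ is simple on a neighbourhood of $[t_1,t_4]$. We have obtained two disjoint arcs that meet it only at their ends, and these ends are interlaced. At all four ends the arcs leave the curve on the side where $H_\nu$ increases. This is always the same side, because $p_\nu'=2p_\nu\times\nabla H_\nu$. Such a configuration contradicts the Jordan curve theorem.

Consequently, deleting the pauses from $U$ leaves a periodic word with a non-crossing cycle. (If $\tau>T$, we take the whole remaining word as one period.) Suppose a pause $\exp(tW)$ follows an initial part $g_1$ of the word. Then $W=h\,g_1^{-1}Pg_1$, and therefore
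$$g_1\exp(tW)=\exp(thP)\,g_1 .$$
The factor $\exp(thP)$ commutes with $P$, so its removal does not affect the later values of $p$. We can thus pull all pauses to the left, and then return their sum to the place of one of them. Neither the product nor the time changes. This gives the required form.

It remains to bound the length, for any $h\ge0$. Let $n=\lfloor T/\tau\rfloor$. If $n\ge1$, choose $t_0\in(0,\tau)$ with $p(t_0)\ne p(0)$. For almost every unit vector $\xi$, the function $(p,\xi)$ alternates between two distinct values at the times $0,t_0,\tau,\tau+t_0,\dots,n\tau$. Hence $(p_\nu',\xi)$ has at least $2n-1$ zeros in $[0,T_\nu]$ for large $\nu$.

By Crofton's formula, the total curvature of $p_\nu$ is $\pi$ times the mean number of these zeros. Fatou's lemma and Proposition 1.7 give
$$(2n-1)\pi\le2\pi+2MT,$$
so $n\le MT/\pi+3/2$. By Lemma 1.6 the periodic word has at most $(n+1)(2m-2)+1$ factors, and the insertion adds at most two. This implies (1.3). ∎

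**Remark 1.9.** Once the sequence of arcs is fixed, the middle times of the periodic word are determined by $h$. If a factor $\exp(tW)$ is inserted, then $h=|W|$. Thus three continuous parameters remain: the first time, the last time, and either $h$ or $t$.

## 2. Lower bounds.

We first show that no saddle point can be left out.

**Proposition 2.1.** *Let $W\in\Sigma$. For small $t>0$ the only optimal trajectory leading to $\exp(tW)$ has the constant control $W$.*

**Proof.** We may assume that $W=k$ and that $F_W$ is parallel to $j$. For $u=ai+bj+ck\in K$ put $\delta=1-c\ge0$. There is a constant $\Lambda$ with $|a|\le\Lambda\delta$ on $K$, as one checks on the vertices. Consequently
$$a^2+c^2\le1-\delta\qquad\text{whenever }\ \delta\le\delta_0=(1+\Lambda^2)^{-1}.$$

Let $U$ reach $\exp(tk)$ in time $T\le t$. Write $U=e^{\theta k}e^{\eta i}e^{\phi j}$ with $\theta,\eta,\phi=O(t)$. Then $\theta(T)=t$. The equation $U'=Uu$ gives
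$$\eta'=a\cos2\phi+c\sin2\phi,\qquad \theta'\cos2\eta=c\cos2\phi-a\sin2\phi .$$
Denote the last expression by $v$, so that $v^2+\eta'^2=a^2+c^2$.

If $\delta\le\delta_0$, then $v\le(1+v^2)/2\le1-(\delta+\eta'^2)/2$. If $\delta>\delta_0$, then $v\le1-\delta_0/2$ for small $t$, while $\delta+\eta'^2$ is bounded. In both cases $v\le1-\lambda(\delta+\eta'^2)$, with $\lambda>0$ independent of $t$. Integrating $\theta'=v+O(\eta^2)$, we get
$$t\le T-\lambda\int(\delta+\eta'^2)+O\Big(\int\eta^2\Big).$$
Since $\eta(0)=0$, we have $\int\eta^2\le t^2\int\eta'^2$. For small $t$ it follows that $T=t$, $\delta=0$ and $\eta=0$. Then $a=0$, the first equation gives $\phi=0$, and $u=k$. ∎

**Theorem 2.2.** *(a) Let $F\subset\overline S$. Every element of $SU_2$ has an optimal word in $S\cup F$ if and only if $\Sigma\subset S\cup F$.*

*(b) For $m\ge3$ at most $3m-6$ additional controls are needed. For each such $m$ there is a set of $m$ unit vectors that needs exactly $3m-6$.*

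**Proof.** Part (a) follows from Propositions 1.4 and 2.1. By Euler's formula $\overline S$ has at most $3m-6$ edges, which gives the bound in (b).

For distinct unit vectors $X,Y\in S$ with $X+Y\neq0$, the midpoint $(X+Y)/2$ is a saddle point as soon as
$$(X+Y,C)<1+(X,Y)\qquad\text{for all other }C\in S. \tag{2.1}$$
For $m=3$ take $S=\{i,j,k\}$, where (2.1) reads $0<1$. For $m=4$ take a regular tetrahedron, where it reads $-2/3<2/3$.

For $m\ge5$ take $\pm k$ and the vertices of a regular $(m-2)$-gon on the unit circle of $k^\perp$. Then (2.1) holds for the $2(m-2)$ pairs formed by a pole and a vertex of the polygon, and for the $m-2$ sides of the polygon. In each case we get $3m-6$ saddle points outside $S$. ∎

Next we realize all non-crossing cycles. Let
$$e(s)=e^{-sk}\,i\,e^{sk}=i\cos2s-j\sin2s,$$
and consider $\pi$-periodic functions
$$f_r(s)=(e(s),c_r)-b_r,\qquad c_r\perp k,\quad r=1,\dots,m. \tag{2.2}$$
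We call their envelope $\max_rf_r$ *simple* if the maximizing index is unique except at finitely many break points per period, at each of which exactly two functions are maximal and have different derivatives. The successive maximizing indices then form a cycle. This cycle survives small perturbations of the functions and their derivatives.

**Lemma 2.3.** *Every non-crossing cycle on $m$ letters is the cycle of a simple envelope of functions (2.2).*

**Proof.** For $m=2$ take $\pm\cos2s$. For $m>2$ delete a letter as in Lemma 1.6, and realize the shorter cycle by a simple envelope $E$. Let $s_0$ be the place where the letter has to be restored. This is a break point if its two neighbours differ, and an inner point of their interval otherwise. Add the function
$$E(s_0)+1-\Lambda\big(1-\cos2(s-s_0)\big).$$
For large $\Lambda$ it can equal $E$ only where $|s-s_0|\sim(2\Lambda)^{-1/2}$, and there its slope exceeds the Lipschitz constant of $E$. It is therefore maximal on a single short interval around $s_0$, with transversal crossings at the ends. ∎

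**Theorem 2.4.** *Let $\omega$ be a non-crossing cycle containing each of the letters $1,\dots,m$, and let $L\in\mathbb N$. There are controls $S=\{C_1,\dots,C_m\}$ and an element $g\in SU_2$ such that every optimal word for $g$ is a word in $S$ whose letters follow $\omega$ and go around it at least $L$ times.*

**Proof.** Realize $\omega$ by Lemma 2.3. After a small perturbation the $b_r$ are not all equal. Adding a constant to all of them, we make the mean of the envelope zero. Then $b_r>0$, since $-b_r$ is the mean of $f_r$. Define
$$f(\mu)=\frac1\pi\int_0^\pi\max_r\big((e(s),c_r)-\mu b_r\big)\,ds .$$
This function is convex, smooth near $1$, and $f(1)=0$. The number $\bar b=-f'(1)$ is the mean of $b_r$ along the envelope, so $\bar b>\min b_r$. Differentiating the break points with respect to $\mu$, we get
$$f''(1)=\frac1\pi\sum\frac{(b_r-b_{r^*})^2}{|f_r'-f_{r^*}'|}>0, \tag{2.3}$$
where the sum is over the break points and $r,r^*$ are the two indices meeting there.

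Set $C_r=(k+\epsilon c_r)/b_r$ with small $\epsilon>0$. The $c_r$ are distinct, so these controls generate $su_2$. Every $u\in\overline S$ has the form $(k+\epsilon c)/b$, where $(c,b)$ is a convex combination of the pairs $(c_r,b_r)$. In the variable $s$ given by $dt=b\,ds$, we have
$$dU/ds=U(k+\epsilon c).$$

Call a part of a word of $s$-length $\pi$ a *block*. Passing to the rotating frame $Ue^{-sk}$, we find that a block equals
$$-\exp\big(\epsilon D+O(\epsilon^2)\big),\qquad D=\int_0^\pi e^{sk}c(s)e^{-sk}\,ds .$$
Here $D\perp k$ and $(e(s_1),D)=\int_0^\pi(e(s_1+s),c(s))\,ds$ for every $s_1$. Thus, if the block takes time $\Delta t$, then for all $\mu$
$$|D|\le\pi f(\mu)+\mu\,\Delta t. \tag{2.4}$$

Let $w$ be the block that uses $C_r$ where $f_r$ is maximal. Its time is $\pi\bar b$, and $(i,D)=\pi\bar b$. By (2.4) with $\mu=1$, we have $D=\pi\bar b\,i$. Take
$$g=w^n,\qquad n=\lfloor1/(\epsilon\pi\bar b)\rfloor .$$
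Then $g=\pm\exp(i+O(\epsilon))$ and $T(g)\le1/\epsilon$.

Consider any sequence $\epsilon\to0$ and any optimal words for these elements. It suffices to prove the claim along a subsequence. By Proposition 1.4 the letters lie in $\overline S$. Let $T$ be the time and $\Phi$ the $s$-length of such a word. We may assume that $\epsilon T\to T_0\le1$ and $\epsilon\Phi\to\Phi_0$.

The spherical distance to the subgroup $\exp(\mathbb Rk)$ is subadditive. It equals $1+O(\epsilon)$ at $g$. It is at most $\epsilon|D|+O(\epsilon^2)$ on a block, and $O(\epsilon)$ on the last incomplete block. Summing (2.4), we obtain
$$\mu T_0+f(\mu)\Phi_0\ge1\qquad\text{for all }\mu .$$
At $\mu=1$ this gives $T_0=1$. The left side therefore has a minimum at $\mu=1$, and so $\bar b\,\Phi_0=1$. Thus
$$\Phi\to\infty,\qquad T/\Phi\to\bar b. \tag{2.5}$$

Now apply (1.1), and put $\mu_\epsilon=h/\epsilon$. Almost everywhere,
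$$(p,c)-\mu_\epsilon b=\max_r\big((p,c_r)-\mu_\epsilon b_r\big)=-(p,k)/\epsilon. \tag{2.6}$$
If $\mu_\epsilon\to\infty$, then eventually $b=\min b_r$ along the whole word, contrary to (2.5). So we may assume $\mu_\epsilon\to\mu_0<\infty$, and then $(p,k)=O(\epsilon)$. Since $dp/ds=2p\times k+O(\epsilon)$, on every $s$-interval of bounded length $p$ differs from a translate of $e$ by $O(\epsilon)$, together with its derivative.

It follows that the mean of $(p,c)-\mu_\epsilon b$ over $[0,\Phi]$ tends to $f(\mu_0)$. The mean of $(p,c)-b$ is at most $f(1)+o(1)$, and the mean of $b$ tends to $\bar b$. Hence
$$f(\mu_0)\le f(1)+f'(1)(\mu_0-1).$$
By convexity and (2.3), $\mu_0=1$.

On intervals of bounded length, the functions under the maximum in (2.6) are therefore close, with their derivatives, to a common translate of the functions $f_r$. Since the envelope is simple, the word uses only the controls $C_r$, in the order $\omega$. Each circuit has $s$-length $\pi+o(1)$. If $\ell$ is the length of $\omega$, the number of factors is
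$$(1+o(1))\,\ell\,\Phi/\pi, \tag{2.7}$$
which tends to infinity. ∎

**Corollary 2.5.** *Let $m\ge2$ and $\eta>0$. There are a set of $m$ controls and an element $g$, with $MT(g)$ arbitrarily large, for which every optimal word follows a cycle of length $2m-2$ and has at least*
$$(1-\eta)(2m-2)\,MT(g)/\pi$$
*factors.*

**Proof.** In the preceding proof start from $f_r=r\cos2s-\delta r^2$ with small $\delta>0$. Since $f_{r+1}-f_r=\cos2s-\delta(2r+1)$, the envelope is simple, with cycle
$$1,2,\dots,m-1,m,m-1,\dots,2 .$$
After the mean is normalized to zero, all the $b_r$ tend to $(m-1)/\pi$ as $\delta\to0$. We also have $T\le\Phi\max b_r$ and $M=(1+o(1))/\min b_r$. The claim follows from (2.7) by choosing first $\delta$ and then $\epsilon$ small. ∎

For two controls one can always avoid using a saddle point in a long word [5]. We finish by showing that this fails for three.

**Example 2.6.** *Let $L\ge5$ and*
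$$X=k+\epsilon i,\qquad Y=k-\epsilon i,\qquad Z=-\delta k,$$
*where first $\epsilon>0$ and then $\delta>0$ are chosen small enough. For all $g$ in a set of positive Haar measure, every optimal word for $S=\{X,Y,Z\}$ contains a saddle point and at least $L$ other factors.*

The triangle $K$ surrounds the origin. Its saddle points are $k$ and two points $W_\pm$ on the sides $XZ$ and $YZ$, of common norm $h_0<\delta$. The function $T$ is continuous by Chow's theorem, since $K$ contains a disc about the origin in the plane of $i$ and $k$. Let $T^*\ge T$ be the optimal time for the controls $\{X,Y\}$.

Put $R=\pi(L+3)$, fix $\epsilon<1/R$, and let $\gamma=\arctan\epsilon$. The element $XY/|X|^2=-e^{2\gamma j}$ is a word in $X,Y$ of time less than $\pi$. Set $g_0=e^{\pi k/4}(-e^{2\gamma j})^L$. Since $k\in[X,Y]$, at all points $g$ of the circle $\mathcal O=\{g_0e^{sk}\}$ we have
$$T^*(g)<R,\qquad gkg^{-1}=k\cos4L\gamma+j\sin4L\gamma .$$

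The function $T^*$ is not continuous on $\mathcal O$. Indeed, for $u\in[X,Y]$ the point $U(t)e^{-tk}$ moves with speed at most $\epsilon$. Hence
$$g_0\exp\big((s-T^*(g_0e^{sk}))k\big)$$
has positive real part for every $s$. If $T^*$ were continuous on $\mathcal O$, the coefficient of $k$ in the exponent would take all real values. This is impossible, because $e^{\pi k}=-1$.

Thus $T<T^*$ somewhere on $\mathcal O$. Since $T^*$ is lower semicontinuous and $4L\gamma<\pi/2$, there is a non-empty open set $\mathcal U$ on which
$$T(g)<\min(T^*(g),R),\qquad (gkg^{-1},j)>\sin3L\gamma. \tag{2.8}$$

Consider an optimal word for $g\in\mathcal U$. It contains $Z$ or $W_\pm$, since $T(g)<T^*(g)$. A factor with control $X$ or $Y$ moves $UkU^{-1}$ through an angle of at most $2\gamma$. Factors with $Z$ or $k$ do not move it, and those with $W_\pm$ move it by at most $2\delta R$ in total. If $2\delta R<\gamma$, then (2.8) shows that there are at least $L$ factors with $X$ or $Y$.

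Let us determine $h$. It is positive, since otherwise $p=\pm j$ and $u=0$. The projection of $p$ to the plane of $i$ and $k$ moves inside the unit disc along the boundary of the triangle $\Delta=\{H\le h\}$. The base of $\Delta$ corresponds to $Z$, is its longest side, and has ends $hW_\pm/h_0^2$.

If $h>h_0$, the controls $W_\pm$ do not occur, and the ends of the base lie outside the unit disc. A word containing $Z$ then contains nothing else, a contradiction.

If $h<h_0$, the triangle lies in the open unit disc, and the projection of $p$ runs around it without pauses. Having at least five factors, the word traverses the whole base. It does so with speed at most $2\delta$, so $\Delta$ has diameter at most $2\delta R$. As $0\in\Delta$, both $P=p(0)$ and $p(T)$ are within $O(\delta R)$ of $\pm j$. The identity $(gkg^{-1},P)=(k,p(T))$ now gives $(gkg^{-1},j)=O(\delta R)$, which contradicts (2.8) for small $\delta$.

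Hence $h=h_0$, and the only possible pauses use $W_\pm$. In a word without pauses, the middle times are sums of passage times of arcs of $\Gamma_{h_0}$, and so belong to a fixed countable set. Only the first and last times are free, so such words represent a set of measure zero in $SU_2$. For all other $g\in\mathcal U$, every optimal word contains $W_+$ or $W_-$.

## References:

[1] A. A. Agrachev, R. V. Gamkrelidze, Symplectic geometry for optimal control, in: Nonlinear controllability and optimal control, Dekker, New York, 1990, 263–277.

[2] A. A. Agrachev, Yu. L. Sachkov, Control theory from the geometric viewpoint, Springer-Verlag, Berlin, 2004.

[3] C. D. Aiello, M. Allegra, B. Hemmerling, X. Wang, P. Cappellaro, Algebraic synthesis of time-optimal unitaries in SU(2) with alternating controls, arXiv:1410.4975.

[4] A. A. Ardentov, L. V. Lokutsievskiy, Yu. L. Sachkov, Extremals for a series of sub-Finsler problems with 2-dimensional control via convex trigonometry, ESAIM Control Optim. Calc. Var. **27** (2021), article 32.

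[5] Y. Billig, Time-optimal decompositions in SU(2), arXiv:1205.3710.

[6] Y. Billig, Optimal attitude control with two rotation axes, arXiv:1409.3102.

[7] U. Boscain, Y. Chitour, Time-optimal synthesis for left-invariant control systems on SO(3), SIAM J. Control Optim. **44** (2005), 111–139.

[8] U. Boscain, F. Grönberg, R. Long, H. Rabitz, Time minimal trajectories for two-level quantum systems with two bounded controls, arXiv:1211.0666.

[9] G. Domokos, F. Kovács, Z. Lángi, K. Regős, P. T. Varga, Balancing polyhedra, Ars Math. Contemp. **19** (2020), 95–124.

[10] R. Montgomery, How much does the rigid body rotate? A Berry's phase from the 18th century, Amer. J. Phys. **59** (1991), 394–398.

[11] M. Sharir, P. K. Agarwal, Davenport–Schinzel sequences and their geometric applications, Cambridge University Press, Cambridge, 1995.
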